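# THE MAXIMUM NUMBER OF REGULAR SOLUTIONS OF A LINEAR COMPLEMENTARITY PROBLEM WITH AN ELLIPSOIDAL SUBGRADIENT

Claude

*Autonomous unpublished manuscript*

A subgradient of $(x^TBx)^{1/2}$, with $B$ symmetric positive semidefinite, is added to a linear complementarity problem of order $n$. For every matrix and almost every constant vector, the resulting problem is shown to have at most $(n-1)2^n+2$ solutions. This number is attained for every $n$, and even a P-matrix can give at least $2^{n-1}$ solutions. An application to complementarity problems on the unit sphere is given.

## 1. INTRODUCTION

Let $M\in\mathbf R^{n\times n}$ and $r\in\mathbf R^n$. The linear complementarity problem asks for an $x$ with

$$x\geqslant0,\qquad Mx+r\geqslant0,\qquad\langle x,Mx+r\rangle=0.\tag{1.1}$$

For almost every $r$ it has at most $2^n$ solutions, one for each support, and this number is attained when $M=-\mathrm{Id}$ and $r>0$. If $M$ is a P-matrix, there is exactly one solution (see [**3**, **7**]).

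Parida, Sen and Kumar [**9**] studied the problem of finding $x$ and $y\in\partial h(x)$ with

$$x\geqslant0,\qquad Mx+y+r\geqslant0,\qquad\langle x,Mx+y+r\rangle=0,\tag{1.2}$$

where $h$ is the support function of a compact convex set. They proved that a solution exists for several classes of matrices, including P-matrices. The existence theory of multivalued complementarity problems was carried further in [**4**, **6**].

We ask how many solutions (1.2) can have, counting distinct vectors $x$. There is no bound for general $h$ (Example 4). We therefore take the type of function used in all the numerical examples of [**9**], namely

$$h(x)=(x^TBx)^{1/2},\qquad B\text{ symmetric positive semidefinite}.\tag{1.3}$$

Special vectors $r$ can still give a continuum of solutions (Example 3), so a regularity condition is needed. Let $\Pi(\zeta)$ be the minimiser of $\frac12\|x-\zeta\|^2+h(x)$ over $x\geqslant0$, the norm being Euclidean. Following Robinson [**10**], put

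$$\Phi(\zeta)=M\Pi(\zeta)+\zeta-\Pi(\zeta).$$

The formulae $x=\Pi(\zeta)$ and $\zeta=x-Mx-r$ give a bijection between the solutions of (1.2) and those of $\Phi(\zeta)=-r$. We call a solution *regular* if $\Phi$ is continuously differentiable near $\zeta$ with nonsingular Jacobian. For instance, $x$ is regular if $Bx\neq0$, complementarity is strict, and the principal submatrix of $M+\nabla^2h(x)$ on the support of $x$ is nonsingular.

We show that, for $h$ as in (1.3), all solutions are regular for almost every $r$, and that the largest possible number of regular solutions is exactly

$$(n-1)2^n+2.$$

The first values are $2,6,18,50,130$. The maximum is attained with $B=\mathrm{Id}$ and $M$ triangular. We also construct P-matrices with at least $2^{n-1}$ solutions, but we do not determine the exact maximum within that class.

We know of no earlier count for (1.2). The closest method is the enumeration of supports used for cone-constrained eigenvalues [**11**]. Here a support of size $k$ leads to an equation of degree $2k$, like the secular equation of Forsythe and Golub [**5**], and this gives the bound $n2^n+1$. The main work in the upper bound is to show that at least $2^n-1$ of the roots give no solution. For this we refine the degree of (1.1) [**3**, Chapter 6] to a matrix of order $2^n$ and compute its inverse.

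## 2. THE MAIN RESULTS

Throughout, $I$ and $J$ are subsets of $\{1,\dots,n\}$, the empty determinant is $1$, and $[v]$ denotes $vv^T$. Standard facts about semialgebraic sets can be found in [**1**].

Let $A\in\mathbf R^{n\times n}$. If $\det A_{II}\neq0$, the *basic point* $(x^I,w^I)$ of $(A,r)$ is defined by

$$w^I=Ax^I+r,\qquad x^I_j=0\quad(j\notin I),\qquad w^I_j=0\quad(j\in I).$$

Put $z^I=x^I+w^I$ and $\delta_I=\operatorname{sgn}\det A_{II}$. The map $r\mapsto z^I$ is a linear bijection. If $z^I$ has no zero entry, we write $s^I\in\{+,-\}^n$ for its sign vector. We call $A$ *nondegenerate* if all its principal minors are nonzero, and we call $r$ *nondegenerate for $A$* if no $z^I$ has a zero entry.

For a real parameter $\alpha$, let $\gamma=\cos2\alpha$ and

$$a^\pm=(\sin\alpha,\pm\cos\alpha)^T,\qquad b^\pm=(\cos\alpha,\pm\sin\alpha)^T.$$

These unit vectors satisfy

$$\langle a^\pm,b^\mp\rangle=0,\qquad\langle a^+,a^-\rangle=-\gamma,\qquad\langle b^+,b^-\rangle=\gamma,\tag{2.1}$$

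$$[b^\pm]+[a^\mp]=\mathrm{Id},\qquad[b^\pm]-[a^\pm]=\gamma\operatorname{diag}(1,-1).\tag{2.2}$$

For a sign vector $s$, let $v(I,s)\in(\mathbf R^2)^{\otimes n}$ be the tensor product whose $j$th factor is $a^{s_j}$ for $j\in I$ and $b^{s_j}$ for $j\notin I$. The symmetric involution $\Theta=\operatorname{diag}(1,-1)^{\otimes n}$ sends $v(I,s)$ to $v(I,-s)$.

To a basic point with sign vector $s^I$ we attach the vector $v_I=v(I,s^I)$. If two basic points $(x,w)$ and $(x',w')$, possibly of different problems, have vectors $v$ and $v'$, then

$$\langle x,w'\rangle+\langle x',w\rangle<0\quad\Longrightarrow\quad\langle v,v'\rangle=0.\tag{2.3}$$

Indeed, some $x_jw'_j$ or $x'_jw_j$ is negative, and then the $j$th factors are orthogonal by (2.1).

**LEMMA 1.** *Let $j\notin I$ and $J=I\cup\{j\}$. Suppose that, at $(A_0,r_0)$, the principal minors on $I$ and $J$ are nonzero and the only zero entry of $z^I$ is the $j$th. Then $\delta_I[v_I]+\delta_J[v_J]$ has the same value at all nearby $(A,r)$ where it is defined.*

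PROOF: At $(A_0,r_0)$ the two basic points coincide. Hence, nearby, $v_I$ and $v_J$ have the same constant factors in all positions other than $j$, and $\delta_I$, $\delta_J$ are constant. The Schur complement formula gives

$$w^I_j\det A_{II}=-x^J_j\det A_{JJ}.$$

Thus $s^J_j=-\delta_I\delta_Js^I_j$. The $j$th factor of the sum is therefore $\delta_I$ times one of the two expressions in (2.2), and does not depend on $s^I_j$. ∎

For nondegenerate $A$ and $r$, define

$$X(A)=\sum_I\delta_I[v_I].$$

The next lemma is our main tool. Its proof pairs a problem with a dual problem and orders the basic points by a linear function. A similar device appears in the study of Gale dual arrangements [**2**].

**LEMMA 2.** *The matrix $X(A)$ is independent of $r$, commutes with $\Theta$, and satisfies*

$$X(A)\,X(-A^T)=\gamma^n\Theta.\tag{2.4}$$

PROOF: The vectors $r$ for which no $z^I$ has two zero entries form the complement of finitely many subspaces of codimension two. This set is connected. At each of its points, the sets $I$ for which $z^I$ has a zero entry fall into pairs as in Lemma 1. Hence $X(A)$ is the same for all nondegenerate $r$. Replacing $r$ by $-r$ gives $X(A)=\Theta X(A)\Theta$.

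Let $\tilde r$ be nondegenerate for $-A^T$, and mark the objects belonging to $(-A^T,\tilde r)$ with a tilde. We have

$$\langle x^I,\tilde w^J\rangle+\langle\tilde x^J,w^I\rangle=\langle x^I,\tilde r\rangle+\langle\tilde x^J,r\rangle.$$

The left side vanishes for $I=J$. So the right side equals $g(I)-g(J)$, where $g(I)=\langle x^I,\tilde r\rangle$. Applying (2.3) for $r$ and for $-r$, we obtain

$$\begin{aligned}\langle v_I,\tilde v_J\rangle&=0&&\text{if }g(I)<g(J),\\ \langle\Theta v_I,\tilde v_J\rangle&=0&&\text{if }g(I)>g(J).\end{aligned}\tag{2.5}$$

Since the $x^I$ are distinct, we may choose $\tilde r$ so that $g$ is injective. Let $V$ be the square matrix with columns $v_I$, and let $\Delta=\operatorname{diag}(\delta_I)$, so that $X(A)=V\Delta V^T$. The matrix $H=V^TX(-A^T)\Theta V$ is symmetric by the first part of the proof, and

$$H_{II'}=\sum_J\tilde\delta_J\langle v_I,\tilde v_J\rangle\langle\tilde v_J,\Theta v_{I'}\rangle.$$

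By (2.5), a nonzero term requires $g(I')\leqslant g(J)\leqslant g(I)$. Thus $H$ is triangular in the order given by $g$, and hence diagonal.

Only $J=I$ contributes to $H_{II}$. In each position, $\tilde s^I$ differs from exactly one of $s^I$ and $-s^I$. Therefore (2.1) gives

$$H_{II}=\tilde\delta_I(-1)^{|I|}\gamma^n=\delta_I\gamma^n.$$

If $\gamma\neq0$, then $V$ is invertible, and $X(A)X(-A^T)\Theta V=V\Delta H=\gamma^nV$. This proves (2.4) for $\gamma\ne0$. The remaining case follows by continuity. ∎

At $\alpha=\pi/4$ we have $\gamma=0$ and $a^\pm=b^\pm$. The vectors $v(I,s)=e_s$ then depend only on $s$ and form an orthonormal basis, and

$$X(A)=\sum_sd_A(s)[e_s],\qquad d_A(s)=\sum_{I:\,s^I=s}\delta_I.$$

The integer $d_A(s)$ is the usual degree of the complementarity problem in the orthant $s$. At this value of $\alpha$, Lemma 2 gives

$$d_A(s)=d_A(-s),\qquad d_A(s)\,d_{-A^T}(s)=0.\tag{2.6}$$

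**LEMMA 3.** *Let $B$ be symmetric positive definite and let $r$ be nondegenerate for $B$. Denote the basic points of $(B,r)$ by $(\xi^I,\omega^I)$, their vectors by $p_I$, and the vectors of $(-B,r)$ by $q_I$. Put*

$$f(I)=\langle\xi^I,B\xi^I\rangle,\qquad\mathcal K=\{I:f(I)<1\}.$$

*Then the $p_I$ are orthonormal, the $2^n$ sign vectors of $(B,r)$ are distinct, and $X(-B)=\gamma^n\Theta$. If $\gamma\neq0$, the families $(p_I)_{I\in\mathcal K}$ and $(q_I)_{I\in\mathcal K}$ span the same subspace $W$.*

PROOF: For $I\neq J$,

$$\langle\xi^I,\omega^J\rangle+\langle\xi^J,\omega^I\rangle=-\langle\xi^I-\xi^J,B(\xi^I-\xi^J)\rangle<0.$$

So the $p_I$ are orthonormal by (2.3). Taking $\alpha=\pi/4$ shows that the sign vectors are distinct, as is well known [**12**]. Also $X(B)=\mathrm{Id}$, and (2.4) gives $X(-B)=\gamma^n\Theta$. In particular, the $q_I$ are independent when $\gamma\ne0$.

Now apply (2.5) with $A=B$ and $\tilde r=r$, for which $g=-f$. It gives $\langle p_J,q_I\rangle=0$ whenever $I\in\mathcal K$ and $J\notin\mathcal K$. Thus the span of $(q_I)_{I\in\mathcal K}$ lies in that of $(p_I)_{I\in\mathcal K}$, and their dimensions are equal. ∎

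Suppose now that $M$ is nondegenerate and $B$ is positive definite. For real $\lambda$, consider the basic points of $(M+\lambda B,r)$ and put

$$\varphi_I(\lambda)=\lambda^2\langle x^I(\lambda),Bx^I(\lambda)\rangle.$$

A *root* is a pair $(I,\lambda)$ with $\varphi_I(\lambda)=1$. It is called positive or negative according to the sign of $\lambda$. We call $r$ *generic* if the following conditions hold.

(a) Whenever $(M+\lambda B)_{II}$ is singular, $r_I$ is outside its range.

(b) No $z^I(\lambda)$ has two zero entries, and at a root it has none.

(c) The vector $r$ is nondegenerate for $M$ and for $B$, and $f(I)\neq1$ for all $I$.

Almost every $r$ is generic. Conditions (a) and (c) exclude finitely many proper algebraic sets. For each fixed $\lambda$, condition (b) excludes a set of dimension at most $n-2$. These sets form a semialgebraic family, so their union has dimension at most $n-1$.

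By (b), each root $(I,\lambda)$ has a sign vector $s^I(\lambda)$ and a vector $v_I(\lambda)$.

**LEMMA 4.** *Let $M$ be nondegenerate, $B$ positive definite and $r$ generic. Then there are at least $2^n-1$ roots which are negative or have a sign vector other than $(+,\dots,+)$.*

PROOF: If $(M+\lambda_0B)_{II}$ is singular, then $\lambda_0\neq0$, and (a) implies $\|x^I(\lambda)\|\to\infty$ as $\lambda\to\lambda_0$. Thus $\varphi_I$ extends to a continuous function from $\mathbf R$ to $[0,\infty]$. It vanishes at $0$ and tends to $f(I)$ as $\lambda\to\pm\infty$. Call a root a *crossing* if $\varphi_I-1$ changes sign there.

Outside a finite set of values of $\lambda$, the matrix

$$Y(\lambda)=\sum_{I:\,\varphi_I(\lambda)<1}\delta_I(\lambda)[v_I(\lambda)]$$

is defined and locally constant. Suppose that $\varphi_I(\lambda_0)<1$ and $z^I_j(\lambda_0)=0$. The same point then solves the basic equations for the symmetric difference $J=I\triangle\{j\}$. By (a), the minor on $J$ is nonzero, and so $\varphi_J(\lambda_0)=\varphi_I(\lambda_0)$. By (b) and Lemma 1, this pair of terms causes no jump.

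Consequently $Y$ jumps only at crossings, and each crossing contributes $\pm[v_I(\lambda)]$. In the notation of Lemma 3,

$$Y(-\infty)=\sum_{I\in\mathcal K}(-1)^{|I|}[q_I],\qquad Y(0)=X(M),\qquad Y(+\infty)=\sum_{I\in\mathcal K}[p_I].\tag{2.7}$$

Let $\mathcal Z$ be the set of sign vectors of $(B,r)$ belonging to sets $I\in\mathcal K$, and put $\mathcal Z_0=\mathcal Z\cap(-\mathcal Z)$. By Lemma 3, $|\mathcal Z|=|\mathcal K|$. We treat the two half-lines in turn.

*Negative roots.* Every $I\notin\mathcal K$ has a negative crossing. So the number of negative crossings is

$$2^n-|\mathcal K|+m\tag{2.8}$$

for some $m\geqslant0$. We claim that $d_M(s)=0$ for all but at most $m$ vectors $s\in\mathcal Z_0$.

Choose one negative crossing for each $I\notin\mathcal K$. By (2.7),

$$X(M)=X_1+R,\qquad X_1=\sum_I\varepsilon_I[q'_I],\qquad\operatorname{rank}R\leqslant m.$$

For $I\in\mathcal K$ we have $q'_I=q_I$ and $\varepsilon_I=(-1)^{|I|}$. For $I\notin\mathcal K$, the vector $q'_I$ is that of the chosen crossing, and $\varepsilon_I=\pm1$.

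Each $q'_I$ has the form $v(I,s)$, with $s$ independent of $\alpha$. At $\alpha=0$ these vectors are, up to sign, the standard basis. Their determinant is therefore a nonzero trigonometric polynomial, and they form a basis for all but finitely many $\alpha\in(0,\pi/4)$. For such $\alpha$, and for $I,J\in\mathcal K$,

$$\langle q_I,X_1^{-1}q_J\rangle=\langle q_I,X(-B)^{-1}q_J\rangle,$$

since both sides equal $(-1)^{|I|}$ if $I=J$ and $0$ otherwise. Thus $X_1^{-1}$ and $X(-B)^{-1}=\gamma^{-n}\Theta$ define the same bilinear form on $W$.

On the other hand, $X(M)^{-1}-X_1^{-1}=-X(M)^{-1}RX_1^{-1}$ has rank at most $m$, and (2.4) gives $X(M)^{-1}=\gamma^{-n}X(-M^T)\Theta$. Since $p_I\in W$ for $I\in\mathcal K$, the matrix

$$\Big(\big\langle p_I,\,(X(-M^T)-\mathrm{Id})\,\Theta p_J\big\rangle\Big)_{I,J\in\mathcal K}$$

has rank at most $m$. The same is true of its limit as $\alpha\to\pi/4$.

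Index the limit by $s,s'\in\mathcal Z$. Its entry is $d_{-M^T}(s)-1$ when $s'=-s$, and $0$ otherwise. Hence $d_{-M^T}(s)=1$ for all but at most $m$ vectors $s\in\mathcal Z_0$. The claim now follows from (2.6).

*Positive roots.* Take $\alpha=\pi/4$, and let $\chi$ be the indicator function of $\mathcal Z$. By (2.7), the coefficient of $[e_s]$ in $Y$ is $d_M(s)$ at $0$ and $\chi(s)$ at $+\infty$. So every $s$ with $d_M(s)\neq\chi(s)$ is the sign vector of a positive root.

By the claim, at least $|\mathcal Z_0|-m$ vectors in $\mathcal Z_0$ have this property. If $s\in\mathcal Z\setminus\mathcal Z_0$, then $\chi(s)\neq\chi(-s)$ while $d_M(s)=d_M(-s)$, so at least one of $s$ and $-s$ has it. These pairs are disjoint from each other and from $\mathcal Z_0$. Thus at least $|\mathcal K|-m$ different sign vectors occur at positive roots, and at most one of them is $(+,\dots,+)$.

Adding (2.8), we obtain at least

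$$(|\mathcal K|-m-1)+(2^n-|\mathcal K|+m)=2^n-1$$

roots of the required kind. ∎

**THEOREM 1.** *Let $M\in\mathbf R^{n\times n}$, and let $h$ be given by (1.3). For every $r$, problem (1.2) has at most $(n-1)2^n+2$ regular solutions. For almost every $r$, all its solutions are regular.*

PROOF: We distinguish two cases.

Case 1. $M$ is nondegenerate, $B$ is positive definite and $r$ is generic. The expression

$$\big(\det(M+\lambda B)_{II}\big)^2\,\big(1-\varphi_I(\lambda)\big)$$

is a polynomial of degree at most $2|I|$, and it is nonzero at $\lambda=0$. So there are at most $\sum_I2|I|=n2^n$ roots.

Let $x\neq0$ solve (1.2), let $I$ be its support, and put $\lambda=1/h(x)$. Then $y=\lambda Bx$, and (a) shows that $x=x^I(\lambda)$. Thus $(I,\lambda)$ is a positive root, and by (b) its sign vector is $(+,\dots,+)$. Distinct solutions give distinct roots. By Lemma 4, and allowing for $x=0$, the number of solutions is at most

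$$1+n2^n-(2^n-1)=(n-1)2^n+2.$$

Case 2. The data are arbitrary. Given $k$ regular solutions, choose disjoint small balls about the corresponding zeros of $\Phi+r$, on each of which this map has Brouwer degree $\pm1$. The minimiser $\Pi(\zeta)$ is continuous in $(B,\zeta)$, so $\Phi+r$ is jointly continuous in $\zeta$ and the data. Hence all sufficiently close data give at least $k$ solutions. Such data can be chosen as in Case 1, which proves the bound.

Finally, $\Phi$ is semialgebraic. It is therefore continuously differentiable outside a closed semialgebraic set of dimension less than $n$, and the image of that set has measure zero. Sard's theorem gives the last assertion. ∎

We next show that the bound is attained. The construction adds one variable at a time, and each step creates two further solutions on every enlarged nonempty support.

**THEOREM 2.** *Let $h(x)=\|x\|$. For every $n\geqslant1$ there are an upper triangular matrix $M$ and a nonempty open set of vectors $r$ for which (1.2) has at least $(n-1)2^n+2$ solutions. For almost every $r$ in this set, it has exactly this many, all regular.*

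PROOF: Let $(u^I(\mu),w^I(\mu))$ be the basic points of $(\mathrm{Id}+\mu M,r)$. If $\mu>0$, $u^I+w^I>0$ and $\|u^I\|=1$, then $x=\mu u^I$ solves (1.2) with $y=u^I$. We construct by induction an upper triangular $M$, a vector $r>0$ and a number $\mu_0>0$ with the following properties.

(i) For $\mu\geqslant\mu_0$, the diagonal of $\mathrm{Id}+\mu M$ is negative, and $u^I(\mu)+w^I(\mu)>0$ for every $I$.

(ii) For every $I\neq\emptyset$, we have $\|u^I(\mu_0)\|>1$, and there are $2|I|$ points of $(\mu_0,\infty)$ at which $\|u^I\|-1$ takes, from left to right, the signs $+,-,\dots,+,-$.

For $n=1$, take $M=-1$, $r=1$ and $\mu_0=3/2$, so that $u^{\{1\}}=1/(\mu-1)$.

Suppose the data are given in order $n$. Choose $L\in(0,1)$ such that $(1-L^2)\|u^I(\mu_0)\|^2<1$ for all $I$, and choose $1<t_1<t_0<1/L$. For small $\varepsilon>0$, set

$$M'=\begin{bmatrix}M&-Lr/\mu_0\\0&-1/\mu_0\end{bmatrix},\qquad r'=\begin{bmatrix}r\\\varepsilon\end{bmatrix},\qquad\mu_0'=\mu_0(1+\varepsilon/t_0).$$

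Write $\mu=\mu_0(1+\varepsilon/t)$, so that $\mu\geqslant\mu_0'$ means $0<t\leqslant t_0$.

For $I\subseteq\{1,\dots,n\}$, the new basic point is $((u^I,0),(w^I,\varepsilon))$. For $I\cup\{n+1\}$, it is

$$\big((\rho u^I(\mu),t),\ (\rho w^I(\mu),0)\big),\qquad\rho=1-L(t+\varepsilon).$$

If $\varepsilon$ is small, then $\rho>0$ for all $t\leqslant t_0$, and (i) holds. Property (ii) holds by continuity for the sets not containing $n+1$.

For $I\cup\{n+1\}$, the squared norm in (ii) is

$$\rho^2\|u^I(\mu)\|^2+t^2.$$

It exceeds $1$ at $t=t_0$ and at $t=t_1$. At $t=L$ it tends, as $\varepsilon\to0$, to

$$(1-L^2)^2\|u^I(\mu_0)\|^2+L^2<1.$$

At each of the $2|I|$ old points $\mu$ we have $t\to0$ and $\rho\to1$, so the old signs persist. For small $\varepsilon$, the points $t=t_1$ and $t=L$ lie to the left of all the old points. This gives $2|I|+2$ alternating signs and completes the induction.

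Only strict inequalities on a compact interval of $\mu$ are needed, so they persist when $r$ is slightly changed. By the intermediate value theorem, each nonempty support $I$ carries at least $2|I|-1$ solutions. Since $r>0$, the point $x=0$ is also a solution, with $y=0$. The total is at least

$$1+\sum_{k=1}^n\binom nk(2k-1)=(n-1)2^n+2.$$

The last assertion follows from Theorem 1. ∎

For a P-matrix, (1.2) always has a solution [**9**, Corollary 1]. The next result shows that uniqueness is lost, and that the base $2$ in Theorem 1 cannot be lowered for this class. The proof iterates a folding map, an idea familiar from long pivot paths [**8**] and from piecewise linear networks [**13**].

**THEOREM 3.** *Let $h(x)=\|x\|$ and $n\geqslant2$. There are a triangular P-matrix $M$ and a nonempty open set of vectors $r$ for which (1.2) has at least $2^{n-1}$ solutions.*

PROOF: Fix $0<\varepsilon<1/(6n^{3/2})$, and define affine functions of $x$ by

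$$\tau_1=2-4x_1/\varepsilon,\qquad\tau_{k+1}=\frac{\tau_k-\varepsilon+x_{k+1}/2}{1-\varepsilon}.$$

For $T>0$, define $M$ and $r$ by

$$(Mx+r)_1=x_1-\varepsilon,\qquad(Mx+r)_{k+1}=T(x_{k+1}-2+2\tau_k/\varepsilon).$$

Then $M$ is lower triangular with positive diagonal, and hence a P-matrix. For $\lambda\geqslant0$, problem (1.1) with matrix $M+\lambda\,\mathrm{Id}$ has the solution $x(\lambda)$ given by

$$x_1=\frac\varepsilon{1+\lambda},\qquad x_{k+1}=\frac{2T}{T+\lambda}\max(0,1-\tau_k/\varepsilon).$$

This point solves (1.2) whenever $\lambda\|x(\lambda)\|=1$.

As $\lambda$ runs over $[1,3]$, $\tau_1$ increases from $0$ to $1$. In the limit $T\to\infty$ we have $\tau_{k+1}=\psi(\tau_k)$, where $\psi$ is affine on $[0,\varepsilon]$ and on $[\varepsilon,1]$, with $\psi(0)=\psi(1)=1$ and $\psi(\varepsilon)=0$. Put $N=2^{n-1}$. In this limit, $\tau_n$ takes the values $1,0,1,\dots,0,1$ at points $1=\lambda_0<\dots<\lambda_N=3$.

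Where $\tau_n=0$, the inequalities $\tau_k\leqslant\tau_{k+1}+\varepsilon$ and $x_{k+1}\leqslant2\tau_{k+1}$ give $\lambda\|x\|\leqslant6n^{3/2}\varepsilon<1$. Where $\tau_n=1$ and $\lambda<3$, we have $\tau_k=0$ for some $k<n$. Then $x_{k+1}=2$, and $\lambda\|x\|\geqslant2$.

So, for large $T$, the function $\lambda\|x(\lambda)\|-1$ alternates in sign at $0,\lambda_0,\dots,\lambda_{N-1}$. This remains true for nearby $r$. The resulting $N$ zeros give solutions with distinct norms. ∎

## 3. AN APPLICATION

Let $D\in\mathbf R^{n\times n}$ and $c\in\mathbf R^n$. Consider the problem of finding $u\in\mathbf R^n$ and $\sigma\in\mathbf R$ such that

$$u\geqslant0,\qquad\|u\|=1,\qquad w=Du+c-\sigma u\geqslant0,\qquad\langle u,w\rangle=0.\tag{3.1}$$

The vector $u$ determines $\sigma$. When $D$ is symmetric, these are the Kuhn-Tucker conditions for minimising $\frac12u^TDu+c^Tu$ on the nonnegative part of the unit sphere. For general $D$, (3.1) is an inhomogeneous form of the eigenvalue problem of [**11**].

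**THEOREM 4.** *For every $D$ and almost every $c$, problem (3.1) has at most $(n-1)2^n+1$ solutions. For a suitable upper triangular $D$, it has at least this many for all $c$ in a nonempty open set.*

PROOF: For $I\neq\emptyset$, consider the triples $(u,w,\sigma)$ in which $u\geqslant0$ is a unit vector with support $I$, and $w\geqslant0$ has the complementary support. They form a manifold of dimension $n$. Define

$$G_\varepsilon(u,w,\sigma)=w+\sigma u-(1+\varepsilon\sigma)Du.$$

The triples without strict complementarity lie in manifolds of lower dimension. Hence, by Sard's theorem, for almost every $c$ all solutions of (3.1) lie in the $n$-dimensional manifolds and are regular points of $G_0$.

Take $k$ solutions for such a $c$. For a fixed small $\varepsilon>0$ and all $c'$ near $c$, the equation $G_\varepsilon=c'$ has $k$ solutions with distinct $u$ and with $1+\varepsilon\sigma>0$. Put

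$$M=\varepsilon D-\mathrm{Id},\qquad r=\varepsilon c',\qquad x=(1+\varepsilon\sigma)u.$$

Then $Mx+u+r=\varepsilon w$, so $x$ solves (1.2) for $h(x)=\|x\|$. We may assume $\|r\|<1$, and then $x=0$ is a further solution, with $y=-r$. Thus (1.2) has at least $k+1$ solutions on an open set of vectors $r$. Theorem 1 gives $k\leqslant(n-1)2^n+1$.

For the second assertion, repeat the induction of Theorem 2 with $(D-\sigma\,\mathrm{Id},c)$ in place of $(\mathrm{Id}+\mu M,r)$. Start from $D=1$, $c=1$ and $\sigma_0=3/2$, and use

$$D'=\begin{bmatrix}D&-Lc\\0&\sigma_0\end{bmatrix},\qquad c'=\begin{bmatrix}c\\\varepsilon\end{bmatrix},\qquad\sigma=\sigma_0+\varepsilon/t.$$

The basic points have the same form as before, now with $\rho=1-Lt$. So each nonempty support $I$ carries at least $2|I|-1$ solutions. ∎

## 4. NUMERICAL EXAMPLES

In the first three examples, $n=2$ and $h(x)=\|x\|$.

**Example 1.** Let

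$$M=\begin{bmatrix}-4&-23\\0&-2\end{bmatrix},\qquad r=\begin{bmatrix}166/5\\9/5\end{bmatrix}.$$

The points $(0,0)$, $(171/20,0)$ and $(0,7/5)$ solve (1.2). So do

$$(8/5,\,6/5),\qquad(39/40,\,13/10),\qquad(59/104,\,177/130),$$

with $y=(4/5,3/5)$, $(3/5,4/5)$ and $(5/13,12/13)$ respectively. These six solutions match the number in Theorems 1 and 2.

**Example 2.** Let

$$M=\begin{bmatrix}4&-23\\0&6\end{bmatrix},\qquad r=\begin{bmatrix}41/15\\-9/5\end{bmatrix}.$$

Since $M$ is a P-matrix, (1.1) has one solution. Problem (1.2) is solved by $(4/15,1/5)$, $(1/8,1/6)$ and $(19/312,19/130)$, with the same three subgradients as in Example 1.

**Example 3.** Let $M=-\mathrm{Id}$ and $r=0$. Every unit vector $x\geqslant0$ solves (1.2), with $y=x$. Thus the word "regular" cannot be removed from Theorem 1.

**Example 4.** Let $v_1,\dots,v_k$ be distinct positive unit vectors in $\mathbf R^2$, let $h(x)=\max_i v_i^Tx$, and let $M=-\mathrm{Id}$. For all small $r$, each point $x=v_i+r$ solves (1.2), with $y=v_i$. Since $k$ is arbitrary, no bound depending only on $n$ holds for general support functions.
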